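# Fault-tolerant bilateral boundary finite-time stabilization of linear first-order hyperbolic systems with spatially varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a bilateral control law for one-dimensional linear hyperbolic systems of $n+m$ equations that remains finite-time stabilizing when the actuators at either one of the two ends fail. The coefficients are bounded and measurable, and the speeds are ordered and uniformly separated from each other and from zero. The law is linear, time-invariant and dynamic. It uses the full state, including its boundary values, and needs no fault detection or switching. Let $\tau_1,\tau_2$ be the longest rightward and leftward crossing times. Without a fault, the state vanishes at the minimal time $\max\{\tau_1,\tau_2\}$. If the left (right) actuators have an arbitrary unknown time-varying gain, it vanishes by the time $\tau_1+2\tau_2$ ($2\tau_1+\tau_2$). For $2\times2$ systems whose couplings do not vanish identically near the respective inflow ends, we determine exactly which worst-case settling times causal controllers can guarantee. For these systems the proposed law is optimal in all three modes among the controllers that, without a fault, are faster than unilateral control. For the same systems, a bounded linear static feedback can be finite-time stabilizing in all three modes if and only if the two couplings are supported on opposite sides of an explicit point.

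## 1 Introduction

Boundary feedback for hyperbolic systems is usually designed by estimates along characteristics [1], by Lyapunov functions [2], or by backstepping [3]. Backstepping handles couplings of any size, and for linear systems it can bring the state to rest in finite time.

One-dimensional (1-D) hyperbolic systems describe canals, pipelines, road traffic and electrical lines [2], and their minimal control times are surveyed in [4]. A design is called unilateral if it acts at one end of the domain and bilateral if it acts at both. Below, $\tau_1$ and $\tau_2$ are the longest rightward and leftward crossing times, $T_*=\max\{\tau_1,\tau_2\}$ and $S=\tau_1+\tau_2$.

For unilateral control, finite-time stabilization of general coupled systems was obtained in [5]. The settling time was reduced to $S$ in [6] for constant coefficients and in [7] for spatially varying ones. Time-dependent coefficients were treated in [8]. Hu and Olive [9] found the minimal time for $2\times2$ systems by combining backstepping with the Titchmarsh convolution theorem.

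For bilateral control, the minimal time is $T_*$; see [10] and [9, Remark 1.9]. It was reached by feedback by Vazquez and Krstic [11] for equal constant speeds, by Auriol and Di Meglio [12] for general constant speeds, and by Strecker and Aamo [13] for $2\times2$ semilinear systems. Sun, Li and Xu [14] extended the method of [11] to $2\times2$ systems with $C^1$ speeds $\lambda$ and $-\mu$. They require $\lambda(w)-\mu(-w)$ to be identically zero, everywhere positive or everywhere negative. Their settling time is $T_*$ in the first case and $S$ in the other two. They point to fault tolerance as a potential benefit, to be obtained by detecting the fault and switching to a unilateral law, and they leave systems of $n+m$ equations for future work. These bilateral theorems all assume that both ends work.

This paper removes that assumption and determines the cost of doing so.

1. For $n+m$ equations with bounded measurable coefficients and uniformly separated speeds, one linear time-invariant dynamic law settles in time $T_*$. The same law settles in time $S+\tau_2$ or $S+\tau_1$ under any gain fault at one unknown end (Theorem 3). For two equations, no relation between the speeds is needed.
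2. For $2\times2$ systems whose couplings reach the inflow ends (Assumption 2), we find all achievable triples of worst-case settling times for the modes "no fault", "left outage" and "right outage" (Theorem 4). The lower bounds apply to nonlinear and switching controllers, even if they are told of the outage at once.
3. For the same systems, the bounded static laws of the form used in [14] cannot be finite-time stabilizing in all three modes, except in one explicit degenerate situation (Theorem 5).

Several ingredients are borrowed. The Volterra transformation is that of [3, 5], applied on both sides of an interior point. Prescribing the trace at such a point and solving sideways comes from [10, 13], and the fault-free time $T_*$ for two equations is not claimed as new. Driving a copy of the plant by the input mismatch is the idea of model recovery anti-windup [15], and related fault-tolerant architectures appear in [16, 17]. Our use of the Titchmarsh theorem was suggested by [9], and Lemma 2 follows a pattern known in one-dimensional scattering [18].

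Section 2 states the model and the class of faults. Section 3 constructs the controller, and Section 4 proves its optimality. Section 5 evaluates the results on the example of [14], and Section 6 concludes.

## 2 System Description and Control Objective

Let $n,m\ge1$, $N=n+m$ and $y=(y^1,\dots,y^N)=(u,v)\in\mathbb R^n\times\mathbb R^m$. For $w\in[-1,1]$ and $t\geq 0$, consider

$$y_t+\Lambda(w)y_w=M(w)y,\tag{1}$$

$$u(-1,t)=U_1(t),\qquad v(1,t)=U_2(t),\tag{2}$$

with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $y(\cdot,0)=y_0\in X=L^2(-1,1)^N$. We call $U=(U_1,U_2)=(U^1,\dots,U^N)$ the input of $y$.

**Assumption 1.** The entries of $\Lambda$ and $M$ belong to $L^\infty(-1,1)$. Almost everywhere,
$$\lambda_1>\dots>\lambda_n>0>\lambda_{n+1}>\dots>\lambda_N,$$
and the gaps in this chain are bounded below by a positive constant.

Multiplying $y^k$ by $\exp(-\int_{-1}^w M_{kk}/\lambda_k)$, we may assume that $M$ has zero diagonal. Put $\theta_k=1/\lambda_k$, $\Theta=\Lambda^{-1}$, $A=\Theta M$ and

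$$\tau_1=\int_{-1}^1\theta_n\,dw,\quad \tau_2=\int_{-1}^1|\theta_{n+1}|\,dw,\quad T_*=\max\{\tau_1,\tau_2\},\quad S=\tau_1+\tau_2.\tag{3}$$

**Remark 1.** For $n=m=1$, equation (1) is the system of [14],

$$u_t+\lambda(w)u_w=b(w)v,\qquad v_t-\mu(w)v_w=c(w)u.\tag{4}$$

Assumption 1 then only says that $\lambda,\mu>0$ and that $\lambda^{\pm1},\mu^{\pm1},b,c$ are bounded and measurable.

Solutions are understood along characteristics. On almost every curve $t=\text{const}+\int^w\theta_k$, the component $y^k$ is absolutely continuous in $w$ with derivative $(Ay)^k$.

We use the standard well-posedness result (see [2, 8]). If $K:X\to\mathbb R^N$ is bounded and linear and $r\in L^2_{\rm loc}$, then (1)–(2) with $U=Ky+r$ has a unique solution. For every $T$ it lies in $C([0,T];X)\cap C([-1,1];L^2(0,T)^N)$ and depends continuously on $(y_0,r)$. No regularity of the speeds is needed, because $y^k$ moves with unit speed in the coordinate $\int^w\theta_k$, and $M$ and $K$ remain bounded perturbations in these coordinates.

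The controller issues commands $V=(V_1,V_2)$, which may differ from the delivered inputs. End $j$ is *healthy* if $U_j=V_j$. It has a *gain fault* if $U_j\in L^2_{\rm loc}$ is arbitrary, subject only to
$$U_j(t)=0\quad\text{for almost every $t$ at which }V_j(t)=0 .$$
An *outage at time $t_f$* is the gain fault $U_j=\mathbf 1_{\{t<t_f\}}V_j$.

**Remark 2.** Gain faults include intermittent outages, unknown time-varying gains of either sign, saturations and dead zones.

The objective is one feedback law that brings $y$ to zero at time $T_*$ if both ends are healthy, and in finite time if one end has a gain fault. The controller knows $\Lambda$ and $M$ and measures $y$, including the boundary values (2). It is given no other information about the fault.

Throughout, "by symmetry" refers to the reflection $w\mapsto-w$, which exchanges $u$ with $v$ and $\tau_1$ with $\tau_2$. The letter $\kappa$ denotes positive constants, and $*$ is convolution in time, with functions extended by zero.

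## 3 Controller Design

We first construct a family of static laws indexed by a point $p\in[-1,1]$. Three members of this family are then combined into the fault-tolerant law.

### 3.1 Case 1: both ends are healthy

Fix $p$ and write $Y(t)=y(p,t)$. The first lemma shows that it is enough to drive $Y$ to zero.

**Lemma 1.** *Let $y$ solve (1), and let $Y(t)=0$ for $t>t_a$. Then $y(w,t)=0$ for $w\ge p$, $t>t_a+\int_p^w\theta_n$, and for $w\le p$, $t>t_a+\int_w^p|\theta_{n+1}|$.*

*Proof.* For $w\ge p$ and $t_b>t_a$, let $J(w)$ be the possibly empty interval $(t_a+\int_p^w\theta_n,\ t_b+\int_p^w\theta_{n+1})$. Since $\theta_{n+1}\le\theta_k\le\theta_n$, a characteristic through $(w,t)$ with $t\in J(w)$ passes each $w'\in[p,w]$ at a time in $J(w')$. Hence
$$\|y(w,\cdot)\|_{L^2(J(w))}\le\kappa\int_p^w\|y(w',\cdot)\|_{L^2(J(w'))}\,dw'.$$
Apply Gronwall's lemma and let $t_b\to\infty$. The case $w\le p$ follows by symmetry. ∎

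The $i$-th wave travels from its inflow end to $p$ in time
$$t_i=\int_{-1}^p\theta_i\,dw\quad(i\le n),\qquad t_i=\int_p^1|\theta_i|\,dw\quad(i>n).$$
For $0\le s\le t_i$, let $\omega_i(s)$ be the point from which this wave reaches $p$ in time $s$, and let $I_i(s)$ be the interval between $p$ and $\omega_i(s)$. We use the backstepping transformation

$$\alpha^i[y](s)=y^i(\omega_i(s))-\int_{I_i(s)}L^i(w,s)\,y(w)\,dw,\tag{5}$$

and write $\alpha^i(s,t)=\alpha^i[y(\cdot,t)](s)$. The target system is

$$\alpha^i_t-\alpha^i_s=H^i(s)Y(t),\qquad \alpha^i(0,t)=Y^i(t).\tag{6}$$

Here $L^i$ and $H^i=(H^{i1},\dots,H^{iN})$ are row vectors. The next theorem provides the kernels and states (6) in integrated form.

**Theorem 1.** *Under Assumption 1 there are bounded kernels $L^i$ and $H^i$, with $H^{ii}=0$, such that every solution of (1)–(2) satisfies*

$$Y^i(t)=\alpha^i(\sigma,t-\sigma)+\int_0^\sigma H^i(s)Y(t-s)\,ds\tag{7}$$

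*for almost every $t>0$ and all $0\le\sigma\le\min\{t,t_i\}$.*

*Proof.* There is nothing to prove if $t_i=0$, and by symmetry we may take $i>n$. Put $\ell(w)=\int_p^w|\theta_i|$, so that $\omega_i=\ell^{-1}$. On the domain
$$E=\{(w,s):p<w<1,\ \ell(w)<s<t_i\},$$
consider the kernel equations for a row vector $\psi$:

$$\psi_w-\psi_s\Theta=-\psi A,\qquad \psi_k(w,\ell(w))=\frac{A_{ik}(w)}{\theta_i(w)-\theta_k(w)}\quad(k\ne i).\tag{8}$$

*Characteristics.* The characteristics of $\psi_k$ are the level curves of $\xi_k=s+\int_p^w\theta_k$. Let $q=s-(1-\varepsilon)\ell(w)$. Along such a curve,
$$\frac{d(s-\ell)}{dw}=\theta_i-\theta_k,\qquad \frac{dq}{dw}=\theta_i-\theta_k+\varepsilon|\theta_i|.$$
For $k\neq i$, the function $\theta_i-\theta_k$ has constant sign and is bounded away from zero. Thus $w$, $s$ and $s-\ell$ are monotone along each characteristic, which therefore meets $E$ in a single arc.

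Fix $\varepsilon>0$ so small that $dq/dw$ is bounded away from zero for all $k$ and has the sign of $\theta_i-\theta_k$ for $k\ne i$. Orient each arc by increasing $q$. For $k\ne i$, an arc can meet the side $s=\ell(w)$ only at its initial point. For $k=i$, every arc starts on $w=p$.

*Successive approximations.* Prescribe $\psi_k$ at the initial point of each arc, by (8) if that point lies on $s=\ell(w)$ and by zero otherwise. Integration along the arcs gives an equation $\psi=\psi^0+\mathcal T\psi$. Here $\psi^0$ is bounded, and $(\mathcal T\psi)_k$ is the integral of $-(\psi A)_k\,dw$ from the initial point. Since $|dw|\le\kappa\,dq$ on the arcs,
$$\|e^{-\gamma q}\mathcal T\psi\|_{L^\infty(E)}\le\frac\kappa\gamma\|e^{-\gamma q}\psi\|_{L^\infty(E)}.$$
For large $\gamma$, the iterates converge to a bounded solution. The coordinate $\xi_k$ is bi-Lipschitz on $w=p$, on each line $s=\sigma$ and, for $k\neq i$, on $s=\ell(w)$. So the data and the traces on these curves are well defined almost everywhere and are uniformly bounded. Set
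$$L^i=-\psi\Theta,\qquad H^i(s)=\psi(p,s).$$
Then $H^{ii}=0$.

*The identity.* Let $\tilde y(w,s)=y(w,t-s)$. On almost every level curve of $\xi_k$, the product $\psi_k\tilde y^k$ is absolutely continuous, with $w$-derivative $\psi_k(A\tilde y)^k-(\psi A)_k\tilde y^k$. These derivatives sum to zero over $k$. Integrate the $k$-th one over $E\cap\{s<\sigma\}$ in the area-preserving coordinates $(w,\xi_k)$, and add the results. This gives

$$\int_p^{\omega_i(\sigma)}\sum_{k\ne i}(\theta_k-\theta_i)(\psi_k\tilde y^k)(w,\ell(w))\,dw=\int_0^\sigma H^i(s)Y(t-s)\,ds-\int_p^{\omega_i(\sigma)}L^i(w,\sigma)y(w,t-\sigma)\,dw.\tag{9}$$

By (8) and $A_{ii}=0$, the integrand on the left is $-(A\tilde y)^i$. The curve $s=\ell(w)$ is a characteristic of $\tilde y^i$. For almost every $t$, the left side therefore equals $Y^i(t)-y^i(\omega_i(\sigma),t-\sigma)$, which proves (7). ∎

Extend $H^i$ by zero for $s>t_i$, and let $H$ be the matrix with rows $H^i$. For $y\in X$, let $Z=Z[y]$ be the unique solution of the Volterra system

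$$Z^i=\alpha^i[y]+H^i*Z\ \text{ on }(0,t_i),\qquad Z^i=0\ \text{ on }(t_i,\infty),\qquad 1\le i\le N.\tag{10}$$

Define $K[p]:X\to\mathbb R^N$ by

$$(K[p]y)^i=\int_{I_i(t_i)}L^i(w,t_i)y(w)\,dw-(H^i*Z[y])(t_i).\tag{11}$$

The maps $y\mapsto\alpha^i[y]$ and $y\mapsto Z[y]$ are bounded in both the $L^2$ and the $L^1$ norms. Hence $K[p]$ is an integral feedback with a bounded gain.

Let $p_0$ be the point where the two slowest waves meet:

$$\int_{-1}^{p_0}\theta_n\,dw=\int_{p_0}^1|\theta_{n+1}|\,dw=:\bar t.\tag{12}$$

Put $K^0=K[p_0]$, $K^-=K[-1]$ and $K^+=K[1]$. The subscripts 1 and 2 denote the blocks that act at the left and right ends. By (11), $K^-_1=0$ and $K^+_2=0$, so $K^-$ and $K^+$ are unilateral laws.

**Theorem 2.** *Let Assumption 1 hold and let $y_0\in X$.*

*(a) If $U=K^0y$, then $y(\cdot,t)=0$ for $t\ge T_*$. Moreover, $U_1(t)=0$ for $t\ge\tau_2$ and $U_2(t)=0$ for $t\ge\tau_1$.*

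*(b) If $U=K^-y$ or $U=K^+y$, then $y(\cdot,t)=0$ for $t\ge S$.*

*Proof.* We first show that, for any $p$, the law $U=K[p]y$ gives $Y^i(t)=0$ for $t>t_i$. Let $Z=Z[y_0]$, and let $y$ be the solution starting from $y_0$ with

$$U^i(t)=\int_{I_i(t_i)}L^i(w,t_i)y(w,t)\,dw-(H^i*Z)(t+t_i).\tag{13}$$

For $t<t_i$, identity (7) with $\sigma=t$ gives $Y^i=\alpha^i[y_0]+H^i*Y$. For $t>t_i$, identity (7) with $\sigma=t_i$ gives $Y^i=H^i*(Y-Z)$. Comparing with (10), we get $Y-Z=H*(Y-Z)$ on $(0,\infty)$. Hence $Y=Z$.

Now fix $t\ge0$. The function $Y^i(t+\cdot)$ vanishes on $(t_i,\infty)$. Together with (7) at the times $t+\sigma$, this shows that $Y(t+\cdot)$ solves (10) for the state $y(\cdot,t)$. Thus $Z(t+\cdot)=Z[y(\cdot,t)]$. Since $H^i$ is supported in $[0,t_i]$, formula (13) becomes $U=K[p]y$. By uniqueness, $y$ is the closed-loop solution, and the claim follows.

For $p=p_0$, all $t_i$ are at most $\bar t$. By Lemma 1, $y$ vanishes for $t>\int_{-1}^w\theta_n$ if $w\ge p_0$, and for $t>\int_w^1|\theta_{n+1}|$ if $w\le p_0$. This proves (a). For $p=-1$, all $t_i$ are at most $\tau_2$, and Lemma 1 gives (b). The case $p=1$ is symmetric. ∎

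**Remark 3.** No choice of inputs improves on $T_*$; the argument is that of [9, Lemma 3.3]. Take $p=-1$ and $y_0^{n+1}(w)=(1-w)^{-1/4}$. By (7), for any inputs in $L^2_{\rm loc}$, the trace $y^{n+1}(-1,t)$ differs from $y_0^{n+1}(\omega_{n+1}(t))$ by a bounded function on $(0,\tau_2)$. It is therefore unbounded as $t\uparrow\tau_2$, and the solution cannot come to rest before $\tau_2$. The same holds for $\tau_1$ by symmetry.

### 3.2 Case 2: one end is faulty

The controller contains two copies $z_1,z_2$ of the plant. Each solves (1)–(2), with the respective inputs

$$K^-z_1+(U_1-V_1,\,0)\qquad\text{and}\qquad K^+z_2+(0,\,U_2-V_2).\tag{14}$$

Here $U_1=u(-1,\cdot)$ and $U_2=v(1,\cdot)$ are measured on the plant. The command is

$$V=K^0(y-z_1-z_2)+K^-z_1+K^+z_2.\tag{15}$$

Thus each copy collects the input error at one end and is stabilized from the other end.

**Theorem 3.** *Let Assumption 1 hold. Consider (1)–(2) with the law (14)–(15), any $y_0\in X$, and $z_1(\cdot,0)=z_2(\cdot,0)=0$.*

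*(a) If both ends are healthy, then $V=K^0y$ and $y(\cdot,t)=0$ for $t\ge T_*$.*

*(b) If the right end is healthy and $U_1\in L^2_{\rm loc}$ is arbitrary, then $V_1(t)=0$ for $t\ge\tau_2$, and*

$$\|y(\cdot,t)\|_X\le\kappa\|U_1\|_{L^2(t-S,t)}\qquad\text{for }t\ge S+\tau_2,\tag{16}$$

*where $\kappa$ depends only on $\Lambda$ and $M$. In particular, under any gain fault at the left end, $y(\cdot,t)=0$ for $t\ge S+\tau_2$.*

*(c) The symmetric statement holds if the left end is healthy, with $\tau_1$ in place of $\tau_2$.*

*(d) If instead $z_1,z_2$ start from arbitrary states in $X$, one end is healthy and the other has a gain fault, then $y$, $z_1$ and $z_2$ all vanish for $t\ge2S$.*

*Proof.* In each case, $(y,z_1,z_2)$ solves a system of transport equations with a bounded feedback and an external input in $L^2_{\rm loc}$. It therefore exists and is unique.

Let $\eta=y-z_1-z_2$. It solves (1), and its input is
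$$U-K^-z_1-K^+z_2-(U-V)=K^0\eta .$$
So Theorem 2(a) applies to $\eta$, whatever the actuators do. Since $K_1^-=0$ and $K_2^+=0$,

$$V_1=K^0_1\eta+K_1^+z_2,\qquad V_2=K_2^0\eta+K_2^-z_1.\tag{17}$$

If both ends are healthy, then $z_1=z_2=0$, which gives (a).

If the right end is healthy, then $z_2$ has input $K^+z_2$, so $z_2=0$. By (17), $V_1=K_1^0\eta$. This command does not depend on $U_1$, and it vanishes for $t\ge\tau_2$. For $t\ge S+\tau_2$ we have $y(\cdot,t)=z_1(\cdot,t)$, and on $(t-S,t)$ the input of $z_1$ is $K^-z_1+(U_1,0)$. By linearity and Theorem 2(b), the state $z_1(\cdot,t-S)$ contributes nothing to $z_1(\cdot,t)$. Continuous dependence on $U_1$ gives (16). Under a gain fault, $U_1=0$ after $\tau_2$. This proves (b), and (c) is symmetric.

For (d), suppose that the right end is healthy. By Theorem 2, $\eta$ and $z_2$ vanish for $t\ge S$. So does $V_1$, by (17), and hence so does $U_1$. From time $S$ on, $z_1$ has input $K^-z_1$, so it vanishes for $t\ge2S$. ∎

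**Remark 4.** Estimate (16) also covers stuck, biased and delayed actuators. For example, an unknown delay $h$ at the left end gives settling by the time $S+\tau_2+h$.

**Remark 5.** Measurement noise enters linearly, so no detection threshold has to be tuned. Suppose that the controller reads $y+\nu$ and $U+\nu'$, that the right end is healthy, and that $|U_1|\le\kappa_0|V_1|$. Then $\eta$ has input $K^0\eta+K^0\nu-\nu'$, and $z_2$ has input $K^+z_2+(0,\nu_2')$. Applying the argument for (16) first to $\eta$ and $z_2$, and then to $z_1$, gives
$$\|y(\cdot,t)\|_X\le\kappa(1+\kappa_0)\big(\|\nu\|_{L^2(t-2S,t;X)}+\|\nu'\|_{L^2(t-2S,t)}\big),\qquad t\ge 2S.$$

## 4 Optimality of the Design

This section concerns the $2\times2$ system (4). Supports are essential supports.

**Assumption 2.** $-1\in\operatorname{supp}b$ and $1\in\operatorname{supp}c$.

For continuous couplings it suffices that $b(-1)c(1)\ne0$. The assumption is invariant under the reflection.

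### 4.1 Relations between the boundary values

For a compactly supported measure $F$ on $\mathbb R$, write $\operatorname{end}F=\sup\operatorname{supp}F$, with $\operatorname{end}0=-\infty$. Write $\hat F(s)=\int e^{-s\sigma}F(d\sigma)$ for its Laplace transform. The Titchmarsh theorem [19, Theorem 4.3.3] implies that, for any two such measures,

$$\operatorname{end}(F*G)=\operatorname{end}F+\operatorname{end}G.\tag{18}$$

Let $\phi_1(w)=\int_{-1}^w1/\lambda$ and $\phi_2(w)=\int_{-1}^w1/\mu$. Introduce the coordinates $x=\phi_1(w)+\phi_2(w)\in[0,S]$ and $t'=t+\phi_2(w)$. The point $p_0$ corresponds to $x=\tau_2$, and (4) becomes

$$u_x+u_{t'}=\tilde b\,v,\qquad v_x=\tilde c\,u,\qquad\text{where }\ \tilde b=\frac{\mu b}{\lambda+\mu},\quad\tilde c=-\frac{\lambda c}{\lambda+\mu}.\tag{19}$$

Let $g=v(-1,\cdot)$. Integrating (19) from $x=0$ and iterating, we obtain
$$\binom uv(x,t')=\Big(\Psi(x)*\binom{U_1}g\Big)(t')\qquad\text{for }t'>x,$$
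where $\Psi(x)$ is a matrix of measures supported in $[0,x]$.

The term of order zero in $\Psi(x)$ is $\operatorname{diag}(\delta_x,\delta_0)$. The term of order $k\ge1$ is an integral over switching points $0<x_1<\dots<x_k<x$. A switch from $u$ to $v$ carries the factor $\tilde c$, a switch from $v$ to $u$ carries the factor $\tilde b$, and the delay is the total length travelled as $u$. The delay has derivative $\pm1$ in $x_1$, so this term has a density bounded by $\kappa^kS^{k-1}/(k-1)!$. Hence $\Psi(x)-\operatorname{diag}(\delta_x,\delta_0)$ is a uniformly bounded function.

Put $B=\Psi_{12}(S)$, $C=\Psi_{21}(S)$ and $D=\Psi_{22}(S)$. Then

$$U_2(t-\tau_2)=(C*U_1+D*g)(t)\qquad\text{for }t>S.\tag{20}$$

Since $\hat\Psi_x=\begin{pmatrix}-s&\tilde b\\ \tilde c&0\end{pmatrix}\hat\Psi$, Liouville's formula gives

$$\Psi_{11}(S)*D-B*C=\delta_S.\tag{21}$$

**Lemma 2.** *The supports of $C$ and $\tilde c$ have the same convex hull, and so do those of $B(S-\cdot)$ and $\tilde b$. Under Assumption 2, $\operatorname{end}C=\operatorname{end}D=S$.*

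*Proof.* If $\tilde c=0$, then $C=0$. Otherwise let $[a_0,a_1]$ be the convex hull of $\operatorname{supp}\tilde c$. We have $C=\sum_{k\ge0}C_k$, where $C_0=\tilde c$ and $C_k$ is the image of the measure $\tilde c(x_1)\tilde b(x_2)\cdots\tilde c(x_{2k+1})\,dx_1\cdots dx_{2k+1}$ under the delay
$$\sigma=x_1+\sum_{j=1}^k(x_{2j+1}-x_{2j})=x_{2k+1}-\sum_{j=1}^k(x_{2j}-x_{2j-1}).$$
Since $x_1\le\sigma\le x_{2k+1}$, the support of $C$ lies in $[a_0,a_1]$.

Let $J=(a_0,a_0+\varepsilon)$. If $\sigma\in J$, then $a_0\le x_1<a_0+\varepsilon$ and $x_{2j+1}-x_{2j}<\varepsilon$ for all $j$. Therefore
$$\|C_k\|_{L^1(J)}\le(\kappa^2S\varepsilon)^k\|\tilde c\|_{L^1(J)}.$$
For all small $\varepsilon$, it follows that $\|C\|_{L^1(J)}\ge\frac12\|\tilde c\|_{L^1(J)}>0$. So $a_0\in\operatorname{supp}C$. The second formula for $\sigma$ gives $a_1\in\operatorname{supp}C$ in the same way. The series for $B(S-\cdot)$ is the same, with $\tilde b$ and $\tilde c$ exchanged.

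Under Assumption 2 we obtain $\operatorname{end}B=\operatorname{end}C=S$. By (18) and (21), $\operatorname{end}(\Psi_{11}(S)*D)=2S$. Both factors are supported in $[0,S]$, so $\operatorname{end}D=S$. ∎

**Lemma 3.** *Let Assumption 2 hold, and let $y$ be a solution that vanishes for large $t$. If $\operatorname{end}g>\max\{\operatorname{end}U_1,0\}$, then $\operatorname{end}U_2=\operatorname{end}g+\tau_1$.*

*Proof.* By (18) and Lemma 2, $\operatorname{end}(D*g)=S+\operatorname{end}g$. This exceeds both $S$ and $\operatorname{end}(C*U_1)$. Now use (20). ∎

Let $R_1$ be the kernel $H^{21}$ of Theorem 1 for $p=-1$. It is bounded and supported in $[0,\tau_2]$. For this $p$ we have $H^{22}=0$ and $Z^1=0$, so the last term of (11) vanishes. Thus (7) reads

$$g(t)=(R_1*U_1)(t)+\begin{cases}\alpha^2[y_0](t),&0<t<\tau_2,\\ (U_2-K_2^-y)(t-\tau_2),&t>\tau_2.\end{cases}\tag{22}$$

In particular, $R_1$ is intrinsic to the plant: it is the impulse response from $U_1$ to $v(-1,\cdot)$, restricted to $(0,\tau_2)$. Let $R_2$ be the impulse response from $U_2$ to $u(1,\cdot)$, restricted to $(0,\tau_1)$. Define
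$$\rho_1=\max\{0,\operatorname{end}R_1\}\in[0,\tau_2],\qquad\rho_2=\max\{0,\operatorname{end}R_2\}\in[0,\tau_1].$$

**Remark 6.** If $b,c>0$ almost everywhere, then $\rho_1=\tau_2$ and $\rho_2=\tau_1$. Indeed, consider (8) with $i=2$. The component $\psi_1$ starts from $\lambda c/(\lambda+\mu)>0$ and is integrated leftwards, with $d\psi_1/dw=c\psi_2/\mu$. The component $\psi_2$ starts from zero and is integrated rightwards, with $d\psi_2/dw=-b\psi_1/\lambda$. The iteration preserves $\psi_1\ge0\ge\psi_2$, and $\psi_1$ is nondecreasing along its arcs. Hence $R_1>0$ almost everywhere on $(0,\tau_2)$. The kernel $R_2$ is treated by symmetry.

### 4.2 Causal controllers

A *causal strategy* assigns to each $y_0\in X$ the following solutions starting from $y_0$, with inputs in $L^2_{\rm loc}$:

- a fault-free solution $y^h$, with input $U^h$;
- for each $j\in\{1,2\}$ and $t_f\ge0$, a solution $y^{j,t_f}$ that equals $y^h$ on $[0,t_f]$ and has $U_j=0$ for $t>t_f$.

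Every well-posed deterministic controller that cannot foresee an outage defines such a strategy. It may be nonlinear or time-varying, and it may learn of the outage instantly.

Let $T_0\in[0,\infty]$ be the least time from which all the $y^h$ vanish. For $j=1,2$, let $T_j$ be the least time from which all the $y^{j,t_f}$ vanish. These are worst cases over the initial state and the outage time.

**Theorem 4.** *Let $n=m=1$, and let Assumptions 1 and 2 hold. Put*
$$P^0=(T_*,\ S+\rho_1,\ S+\rho_2),\qquad P^+=(S,\ S+\tau_1+\rho_1,\ S),\qquad P^-=(S,\ S,\ S+\tau_2+\rho_2).$$

*(a) For every causal strategy, $(T_0,T_1,T_2)$ is componentwise at least one of $P^0$, $P^+$, $P^-$.*

*(b) The law (14)–(15), started from $z_1=z_2=0$, has $(T_0,T_1,T_2)=P^0$. If $K^0$ is replaced by $K^\pm$ in (15), its times are at most $P^\pm$. These upper bounds hold for all gain faults at one end.*

*Hence a triple of deadlines can be met if and only if it dominates $P^0$, $P^+$ or $P^-$. The law (14)–(15) minimizes $T_0$, $T_1$ and $T_2$ simultaneously among the strategies with $T_0<S$. It also minimizes $\max\{T_1,T_2\}$ among all strategies.*

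*Proof.* Letting $t_f\to\infty$ shows that $T_1,T_2\ge T_0$. For (a) we may therefore assume $T_0<\infty$. Let
$$d_j=\sup_{y_0}\operatorname{end}U_j^h\le T_0$$
be the last time at which end $j$ is used in fault-free operation.

*Step 1: how long each end must be used.* Take $y_0$ as in Remark 3. Every solution starting from it has $\sup\operatorname{supp}g\ge\tau_2$. If the solution vanishes for large $t$, Lemma 3 shows that $\operatorname{end}U_1\ge\tau_2$ or $\operatorname{end}U_2\ge S$. Apply this to $y^h$ and, if $T_1<\infty$, to $y^{1,0}$. Together with the symmetric statements, this gives

$$T_0\ge T_*,\qquad T_1\ge S,\qquad T_2\ge S,\tag{23}$$

$$(d_1\ge\tau_2\ \text{ or }\ d_2\ge S)\qquad\text{and}\qquad(d_2\ge\tau_1\ \text{ or }\ d_1\ge S).\tag{24}$$

*Step 2: the cost of a late outage.* We claim that

$$T_j\ge d_j+\tau_j+\rho_j\qquad\text{whenever }d_j>0.\tag{25}$$

By symmetry, take $j=1$. Suppose that some $y_0$ has $d=\operatorname{end}U_1^h>0$ and $T_1<d+\tau_1+\rho_1$.

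For $0<t_f<d$, consider the solution $y^h-y^{1,t_f}$. It vanishes for $t\le t_f$ and for $t\ge T_1$. Its left input is $f=\mathbf 1_{\{t>t_f\}}U_1^h$, and $\operatorname{end}f=d$. Let $g$ be its outgoing trace at $w=-1$. Lemma 3 gives
$$\operatorname{end}g\le\gamma:=\max\{d,\ T_1-\tau_1\}.$$
Formula (22), applied from time $t_f$, gives $g=R_1*f$ on $(0,t_f+\tau_2)$.

If $\rho_1=0$, then $R_1=0$ and $\gamma=d$. Choosing $t_f>d-\tau_2$, we get $g=0$ for all times. By (18), (20) and Lemma 2, the right input of $y^h-y^{1,t_f}$ then ends at $d+\tau_1>T_1$. This is a contradiction.

If $\rho_1>0$, then $0\le\gamma-d<\rho_1$, and
$$\int_{t_f}^dR_1(t-\sigma)U_1^h(\sigma)\,d\sigma=0\qquad\text{whenever }0<t_f<d,\quad\gamma<t<t_f+\tau_2.$$
The integral is continuous in $(t,t_f)$, so this holds at every such point. Differentiating in $t_f$ gives $R_1(t-t_f)U_1^h(t_f)=0$ almost everywhere on this open set. By Fubini's theorem and the definition of $d$, there are $t_f$ arbitrarily close to $d$ for which $R_1=0$ almost everywhere on $(\gamma-t_f,\tau_2)$. Hence $\rho_1\le\gamma-d$, again a contradiction. This proves (25).

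*Step 3: proof of (a).* If $d_1\ge S$, then $T_0\geq S$, and (23) and (25) show that the triple dominates $P^+$. If $d_2\ge S$, it dominates $P^-$. Otherwise (24) gives $d_1\ge\tau_2$ and $d_2\ge\tau_1$. Then (23) and (25) show that the triple dominates $P^0$.

*Step 4: proof of (b).* Let the right end be healthy and let the left end have a gain fault. As in the proof of Theorem 3, $y=\eta+z_1$, where $\eta$ is the closed-loop solution for $K^0$ or for the law that replaces it. The command $V_1$ is the left input of $\eta$.

Put $r=U_1-V_1$. By (22), the trace of $z_1$ at $w=-1$ is $(r,R_1*r)$. If $V_1$ vanishes after a time $d$, so does $r$. The trace then vanishes after $d+\rho_1$, and by Lemma 1, $z_1$ vanishes after $d+\rho_1+\tau_1$.

By Theorem 2, we can take $d=\tau_2$ for $K^0$ and $d=S$ for $K^+$. For $K^-$ we have $V_1=0$, so $z_1=0$. With the symmetric statements, this gives the three upper bounds. For $K^0$ we have $T_0<S$, so (a) forces equality with $P^0$.

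The last assertion of the theorem follows from $\rho_1\le\tau_2$ and $\rho_2\le\tau_1$. ∎

**Remark 7.** For every $n$, $m$ and $\Lambda$, the times in Theorem 3(a)–(c) are the best that hold for all $M$, among strategies with $T_0<S$. To see this, take $M_{n,n+1}=M_{n+1,n}=1$ and all other entries zero. A causal strategy for this system induces one for the pair $(y^n,y^{n+1})$. Theorem 4 and Remark 6 then give $T_0\geq T_*$, $T_1\ge S+\tau_2$ and $T_2\ge S+\tau_1$.

### 4.3 Static controllers

The laws in [14] have the form $V=Ky$ with $K$ bounded and linear. The next theorem shows that, apart from a degenerate case, no such law can replace (14)–(15). This remains true if the outage is present from the start and no bound is imposed on the settling time.

**Theorem 5.** *Let $n=m=1$, and let Assumptions 1 and 2 hold. The following are equivalent.*

*(a) There are bounded linear functionals $K_1,K_2$ on $X$ such that every solution vanishes in finite time in each of the three loops $U=(K_1y,K_2y)$, $U=(0,K_2y)$ and $U=(K_1y,0)$.*

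*(b) $c=0$ almost everywhere on $(-1,p_0)$, and $b=0$ almost everywhere on $(p_0,1)$.*

*Proof.* Assume (b) and take $K=K^0$. The first loop is covered by Theorem 2. For $p=p_0$ we have $t_1=t_2=\bar t$. For any solution, (7) shows that $Y(t+\cdot)$ and $Z[y(\cdot,t)]$ solve the same Volterra equation on $(0,\bar t)$, so they agree there. Then (7) and (11) give
$$Y^j(t+\bar t)=U_j(t)-K_j^0y(\cdot,t),\qquad j=1,2.$$
In the second loop, therefore, $v(p_0,t)=0$ for $t>\bar t$. Since $c=0$ to the left of $p_0$, we get $v(-1,t)=0$ for $t>\tau_2$. Also $u(-1,t)=0$, so Lemma 1 gives $y=0$ for $t\ge S$. The third loop is symmetric.

Now assume (a). For $s\in\mathbb C$, the solutions $e^{st}\zeta(w)$ of (4) form a two-dimensional space, given by

$$\zeta(w)=e^{s\phi_2(w)}\hat\Psi(x(w),s)\,\zeta(-1).\tag{26}$$

By (a), applied to real and imaginary parts, none of the three loops has a nonzero solution of this form.

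Define $\zeta^0$ and $\zeta^-$ by $\zeta^0(-1)=(1,0)$ and $\zeta^-(-1)=(0,e^{-s\tau_2})$, and put

$$\zeta^+=\hat D\,\zeta^0-e^{s\tau_2}\hat C\,\zeta^-.\tag{27}$$

By (21), $\zeta^+(1)=(e^{-s\tau_1},0)$. The reflection therefore exchanges $\zeta^-$ and $\zeta^+$.

By (26), $\zeta^-(w)$ and $e^{-s\tau_2}\zeta^0(w)$ are Laplace transforms of measures supported in $[0,S]$. Each measure consists of a uniformly bounded density and one atom, whose position is a bi-Lipschitz function of $w$. Integrating in $w$ against an $L^2$ gain shows that $K_j\zeta^-$ and $e^{-s\tau_2}K_j\zeta^0$ are transforms of functions in $L^1(0,S)$. By symmetry, so is $K_j\zeta^+$.

For $\zeta=(\zeta_u,\zeta_v)$, put
$$\Gamma_1\zeta=\zeta_u(-1)-K_1\zeta,\qquad\Gamma_2\zeta=\zeta_v(1)-K_2\zeta.$$
Then there are $G_1,G_2,F\in L^1(0,S)$ with
$$\Gamma_1\zeta^-=\hat G_1,\qquad\Gamma_2\zeta^+=\hat G_2,\qquad\Gamma_2\zeta^0=e^{s\tau_2}\hat F.$$

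By Hadamard's factorization theorem, an entire function of exponential type that has no zeros and tends to 1 as $s\to+\infty$ is identically 1. The function $\Gamma_2\zeta^-=\hat D-K_2\zeta^-$ tends to 1, and a zero of it would give an exponential solution of the second loop. The same holds for $\Gamma_1\zeta^+=\hat D-K_1\zeta^+$ and the third loop. Hence
$$\Gamma_2\zeta^-\equiv1,\qquad\Gamma_1\zeta^+\equiv1.$$

Let $\chi(s)$ be the determinant of $(\Gamma_1,\Gamma_2)$ in the basis $(\zeta^0,\zeta^-)$. It is entire of exponential type, and it has no zeros because of the first loop. By (27), $\hat D\chi=1-\hat G_1\hat G_2$. So $\chi\to1$ as $s\to+\infty$, and $\chi\equiv1$. Thus $G_1*G_2=\delta_0-D$, and (18) and Lemma 2 give

$$\operatorname{end}G_1+\operatorname{end}G_2=S.\tag{28}$$

On the other hand, applying $\Gamma_2$ to (27) gives
$$\delta_{\tau_2}*G_2=D*F-C.$$
If $F=0$, the right side ends at $S$. If $F\ne0$, then $\operatorname{end}F>0$, and the right side ends at $S+\operatorname{end}F>S$. Therefore $\operatorname{end}G_2\ge\tau_1$, with equality only if $F=0$. By symmetry, $\operatorname{end}G_1\ge\tau_2$.

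Now (28) forces $F=0$. Then $C=-\delta_{\tau_2}*G_2$ vanishes on $(0,\tau_2)$, and by Lemma 2 so does $\tilde c$. This means that $c=0$ on $(-1,p_0)$. By symmetry, $b=0$ on $(p_0,1)$. ∎

## 5 Numerical Example

The example of [14] is
$$u_t+(3+w^2)u_w=3e^{3w}v,\qquad v_t-(2+w^4)v_w=(1+w)u.$$
Here $\tau_1=\pi/(3\sqrt3)\approx0.605$ and $\tau_2=\int_{-1}^1(2+w^4)^{-1}dw\approx0.921$. Both couplings are positive almost everywhere. So Assumption 2 holds, and $\rho_1=\tau_2$, $\rho_2=\tau_1$ by Remark 6. The guaranteed settling times below are evaluated from the formulas, without simulation.

| Control law | No fault | Left fault | Right fault |
|---|---|---|---|
| Static law of [14], bound stated there | 1.525 | none stated | none stated |
| Law (14)–(15) | 0.921 | 2.446 | 2.130 |
| Same, with $K^+$ in place of $K^0$ | 1.525 | 3.051 | 1.525 |
| Same, with $K^-$ in place of $K^0$ | 1.525 | 1.525 | 3.051 |

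By Theorem 4, the worst-case times of every causal controller for this plant dominate one of the last three rows. By Theorem 5, no bounded linear static law is finite-time stabilizing in all three modes.

## 6 Conclusion

For $n+m$ hyperbolic equations with bounded measurable coefficients and uniformly separated speeds, one linear time-invariant dynamic law reaches the minimal bilateral time and tolerates any gain fault at either single end. For $2\times2$ systems under Assumption 2, the achievable worst-case settling times have been determined completely. Fault detection and switching cannot improve them, and bounded linear static laws suffice only in a degenerate case.

For more than two equations, the fault times have been shown to be optimal over the class of all couplings, but not for each individual coupling. The exact times in that case, the case where Assumption 2 fails, and output feedback are not settled here.
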